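# Crowded Sums Are Linear: When Graph Networks Must Learn the True Forces

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph network that predicts the motion of interacting particles is supervised only by the total force on each particle. Cranmer et al. hypothesized that its messages, if narrow enough, nevertheless become linear transformations of the individual forces. This hypothesis underlies a popular way to extract physical laws from networks, but it has rested on experiments and informal arguments. We determine when it holds. If a node has $n$ neighbors and receives continuous messages with $M<n$ coordinates, then worst-case prediction error $\varepsilon$ implies that an affine probe of the messages recovers every pairwise force to within $\varepsilon/(n-M)$. The update function may be arbitrary, and the constant is optimal. For each force law of full rank $m$, exact prediction with Lipschitz messages implies recovery if and only if $n\ge M-m+2$. When the true system has an unknown nonlinear update, the sharp general threshold is $n\ge M+m$. We also identify the messages in every round of deep analytic networks on regular trees. The optimal bound comes from an exact Shapley–Folkman theorem for the chords of a path-connected set.

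## 1 Introduction

Many scientific laws describe how two things interact, while measurements record the combined effect of many interactions. A planet's acceleration, for example, reveals only the sum of the forces acting on it. Graph networks have the same structure: each node sums messages from its neighbors and passes the result to an update function (Battaglia et al., 2016; Gilmer et al., 2017). One may therefore hope to read the law of interaction off the messages of a trained network.

Cranmer et al. (2019, 2020) turned this hope into a method. They hypothesized that messages of minimal dimension are linear combinations of the true forces, and they applied symbolic regression to the learned messages. The approach has since been used to recover Newtonian gravity from solar system data (Lemos et al., 2023).

The hypothesis is not obvious, because the update function is nonlinear. A network could encode its neighbors in some unrelated way, decode them after summation, and only then compute the forces. Universality proofs for sum pooling do exactly this (Zaheer et al., 2017). *When does accurate prediction leave a network no choice but to represent the true interactions in its messages?*

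Existing arguments (Cranmer et al., 2020, Appx. A.3; Tan et al., 2026, Appx. C.2) are informal. They take the fit to be exact and the messages to have the same dimension as the force. In this work, we allow approximate fits, wider messages and nonlinear targets, and we use only one neighborhood size. The answer depends on how the number of neighbors $n$ compares with the message width $M$.

**Forces.** If $n>M$, an affine probe recovers the forces with error at most $1/(n-M)$ times the prediction error, and this factor is optimal (Thm. 4.1). For exact fits, we find the threshold for every full-rank force law (Thm. 4.2). This proves the hypothesis, with one necessary correction: the affine map can depend on the receiving node (Cor. 4.3).

**Nonlinear Updates.** If the target is an unknown nonlinear function of a sum of $m$-dimensional messages, recovery is linearly stable when $n\ge M+m$. It can fail with one neighbor fewer (Thm. 4.5).

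**Depth.** In deep networks, each true message is an affine function of the learned messages sent along the same edge up to that round (Thm. 4.7).

**Notation.** The norm $\|\cdot\|$ is the maximum norm, and $\operatorname{conv}$ denotes the convex hull. For $Y\subset\mathbb R^N$, a *chord* of $Y$ is an element of $Y-Y=\{y-y':y,y'\in Y\}$. For a scalar $t$, the set $tK$ is the dilate $\{ty:y\in K\}$.

## 2 Background

Consider a receiver in state $r$ with $n$ neighbors in states $x_1,\dots,x_n\in\mathcal X$. These states may include edge features. The space $\mathcal X$ is a compact, path-connected metric space, such as a range of masses and relative positions. The ground truth and the model are

$$
f=\rho\Big(r,\sum_{j=1}^n\phi(r,x_j)\Big),\qquad
\hat f=\sigma\Big(r,\sum_{j=1}^n\psi(r,x_j)\Big). \tag{2.1}
$$

The true message $\phi$ takes values in $\mathbb R^m$, and the learned message $\psi$ in $\mathbb R^M$. Both are continuous in $x$. We call $M\ge1$ the *width*. We assume nothing about $\sigma$. The ground truth is a *force law* if $\rho(r,a)=a$. This includes accelerations, since the receiver's mass can be absorbed into $\phi$.

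**On the Role of the Receiver.** For any invertible matrix $B(r)$, a model can send $B(r)\psi+c(r)$ and undo this change inside $\sigma$. Its predictions stay the same. Messages can therefore be identified at best up to an affine map that depends on the receiver. Unless stated otherwise, we fix $r$ and omit it.

**Definition 2.1** (Prediction and Probe Error). The *prediction error* and *probe error* of a model are

$$
\varepsilon=\sup_{\mathcal X^n}\|f-\hat f\|,\qquad
\delta=\min_{A\in\mathbb R^{m\times M},\,b\in\mathbb R^m}\ \sup_{x\in\mathcal X}\|\phi(x)-A\psi(x)-b\|.
$$

The model is *exact* if $\varepsilon=0$. It *recovers the messages* if $\delta=0$.

**On the Choice of Error.** Mean error alone cannot control $\delta$. Let $\mathcal X$ be a cube, divided into small cells. On nearly all of each cell, let a scalar message equal a distinct power of $n+1$. For uniformly drawn neighbors, the sum then reveals the cell counts with high probability. A model of width one can thus fit any force law with arbitrarily small mean error. This is why we use worst-case error.

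**Results on Sum Pooling.** Much is known about the width needed to represent *all* symmetric functions (Zaheer et al., 2017; Wagstaff et al., 2022; Amir et al., 2023; Syed et al., 2026). In particular, Wagstaff et al. use the Borsuk–Ulam theorem to exhibit a target that no model with $M<n$ approximates. These results do not describe the messages of a model that succeeds on a given target.

**Results on Linear Identifiability.** Learned features are known to be identifiable up to linear maps when they enter the output through a softmax of inner products (Roeder et al., 2021). In (2.1), they enter through an arbitrary function, so linearity has to come from the summation itself.

## 3 The Crowding Principle

Suppose a model has at least as many message coordinates as neighbors, and the neighbors are scalars. It can send $(x,x^2,\dots,x^n)$, reconstruct the neighbors from the power sums, and compute any symmetric function. Its messages then say nothing about the force.

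With more neighbors than coordinates, the model must confuse some neighborhoods. Moreover, a sum of many points from a set ranges over nearly a convex set. On a convex set, the ambiguity left by a linear projection is detected by linear duality. This suggests the following.

**Principle 3.1** (Crowding). *A node with more neighbors than message coordinates can compute a sum over its neighbors only if it can compute that sum affinely.*

The Shapley–Folkman theorem (Starr, 1969) makes the near-convexity precise, but only up to a rounding error. That is not enough here, because an arbitrary update can read information from an arbitrarily small rounding error. We need two neighborhoods with *exactly* the same pooled message. Connectedness provides them.

**Theorem 3.2** (Exact Convexification of Chords). *Let $N,t\ge1$ be integers, and let $Y\subset\mathbb R^N$ be compact and path-connected. Then every point of $t\operatorname{conv}(Y-Y)$ is a sum of $t+N-1$ chords of $Y$.*

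**Intuition.** A sum of chords is the displacement of a path. By the theorem of Hobby and Rice (1965), $N$ cuts divide a path into two collections of pieces with equal displacement. Keeping the smaller collection halves the displacement. It also halves the number of surplus pieces left by earlier cuts. The surplus therefore stays below $N/2+N/4+\dots=N$, however often we halve. Burago (1992) used this kind of halving to compare periodic metrics with norms.

## 4 Theoretical Results

We treat force laws first, then nonlinear updates, then several rounds. Complete proofs are in Appxs. A–D.

### 4.1 Recovering Forces

**Theorem 4.1** (Stable Recovery of Forces). *Let $n>M$. For every force law and every model of width $M$,*

$$
\delta\le\frac{\varepsilon}{n-M}.
$$

*For every such $n$ and $M$, the statement is false if $n-M$ is replaced by a larger number.*

**Intuition.** If the probe error is $\delta$, duality gives two *distributions* of neighbors with the same mean message and with mean forces $2\delta$ apart. Thm. 3.2 converts them into two actual neighborhoods, at the cost of $M$ of the $n$ neighbors.

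The bound has three direct consequences.

1. *Nonlinear updates gain little.* The affine update $a\mapsto Aa+nb$ has error $n\delta$. For any messages, the best possible error therefore lies between $(n-M)\delta$ and $n\delta$.
2. *Messages transfer across sizes.* With $n'$ neighbors, the same messages and the update $a\mapsto Aa+n'b$ have error at most $n'\varepsilon/(n-M)$.
3. *Attention is covered.* A softmax head with scores $s$ and values $v\in\mathbb R^{d_v}$ is a function of the sum of $(e^sv,e^s)$. The theorem applies to these features with $M=H(d_v+1)$ for $H$ heads.

For exact fits, the threshold can be found for each individual force law. We say that a force law has *full rank* if $\mathcal X$ is the closure of a connected open set in $\mathbb R^d$, the map $\phi$ is $C^1$ on that set, and its Jacobian has rank $m$ somewhere. Gravitational, electrostatic and spring forces are examples.

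**Theorem 4.2** (Exact Threshold). *Fix a full-rank force law, and consider models of width $M$ whose messages are locally Lipschitz on that open set. Every exact model recovers the messages if and only if*

$$
n\ge M-m+2.
$$

Thus $n-2$ spare coordinates are harmless, while $n-1$ suffice to hide a component of the force. Minimal width is the case in the original hypothesis.

**Corollary 4.3** (The Force Hypothesis). *Let $n\ge2$, and assume the setting of Thm. 4.2 for every receiver.*

*(i) The smallest width of an exact model is $m$. Every exact model of this width satisfies $\psi(r,x)=B(r)\phi(r,x)+c(r)$ with $B(r)$ invertible.*

*(ii) Suppose also that $r$ ranges over a connected metric space, that $\phi$ and $\psi$ are jointly continuous, and that $\sigma$ does not read $r$. Then $B$ and $c$ are constant.*

### 4.2 Nonlinear Updates

The true update may discard information, for example by returning a single scalar. We can only hope to recover those directions of the message that vary and that affect the output.

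**Assumption 4.4** (Irreducibility).

(i) The set $\phi(\mathcal X)$ lies in no affine hyperplane.

(ii) The update $\rho$ is $C^1$ near $C:=n\operatorname{conv}\phi(\mathcal X)$, and for every $u\neq0$, the set $\{a\in C:D\rho(a)u=0\}$ has measure zero.

For analytic $\rho$, part (ii) says that $\rho$ is not constant along any direction. A nonconstant ground truth with an analytic update can always be put in this form by removing redundant message directions.

**Theorem 4.5** (Recovery Through a Nonlinear Update). *Under Asm. 4.4, there is a constant $\kappa$, depending only on $\phi$, $\rho$ and $n$, such that every model with $n\ge M+m$ satisfies $\delta\le\kappa\varepsilon$.*

*For all $m,M\ge1$ and $n=M+m-1$, there are an irreducible analytic ground truth and an exact analytic model with $\delta>0$.*

**Intuition.** With $M+m$ neighbors, the attainable pairs of learned and true sums fill a fixed fraction of their convex hull. A direction missed by the probe is then invisible to the model at many different true sums. Irreducibility makes it visible in the output at one of them.

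### 4.3 Several Rounds

A network with $L$ rounds starts from node features $h_v^0\in\mathbb R^d$ and computes

$$
\mu^\ell_{u\to v}=\phi^\ell(h_v^{\ell-1},h_u^{\ell-1})\in\mathbb R^{m_\ell},\qquad
h_v^\ell=\rho^\ell\Big(h_v^{\ell-1},\sum_{u\sim v}\mu^\ell_{u\to v}\Big).
$$

The model also has $L$ rounds, with messages $\hat\mu^\ell_{u\to v}\in\mathbb R^{M_\ell}$ and states $\hat h^\ell_v$. All maps are real-analytic on Euclidean spaces. Hidden states may have any dimension.

We work on the $n$-regular tree, which also describes $n$-regular graphs of girth greater than $2L+1$. Each quantity depends on finitely many features, and "almost every" refers to Lebesgue measure on those features.

**Assumption 4.6** (Irreducibility in Depth). For each $\ell$, take an edge $u\to v$ and a node $o$ at distance $L-\ell$ from $v$. At some input, both of the following hold.

(i) As the features at distance exactly $\ell$ from $v$ vary, $\mu^\ell_{u\to v}$ is not confined to an affine hyperplane.

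(ii) If the sum received by $v$ in round $\ell$ is overwritten by a free variable, then $h_o^L$ is not constant along any direction of that variable.

This assumption can be met for all widths. Take scalar states, $\phi^\ell(h,h')=(h',\dots,h'^{\,m_\ell})$ and $\rho^\ell(h,a)=\sum_ie^{a_i}$. At positive inputs, each state is strictly increasing in the preceding states of its neighbors. So each message traces an arc of the moment curve, and the output in (ii) is strictly increasing in $\sum_ie^{a_i}$.

**Theorem 4.7** (Recovery in Every Round). *Assume Asm. 4.6 and $n\ge2\sum_\ell(m_\ell+M_\ell)$. Suppose that $\hat h^L=h^L$ on all inputs. Then, for almost every input, every round $\ell$ and every edge $u\to v$,*

$$
\mu^\ell_{u\to v}=\sum_{k\le\ell}A^{\ell,k}_v\,\hat\mu^k_{u\to v}+b^\ell_v. \tag{4.1}
$$

*The coefficients depend only on the states of $v$ in the two networks before round $\ell$. Each $A_v^{\ell,\ell}$ has rank $m_\ell$. In particular, $M_\ell\ge m_\ell$, and if all widths agree then (4.1) is invertible.*

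The terms with $k<\ell$ are unavoidable. A model whose states retain their history can add an earlier message to a later one and subtract it after pooling.

### 4.4 Extending Prior Results

**Minimal Width.** The arguments of Cranmer et al. (2019, 2020) and Tan et al. (2026) concern $M=m$, $\varepsilon=0$ and one round. They are versions of Cauchy's functional equation (Aczél, 1966). Cor. 4.3 proves their conclusion from any single neighborhood size $n\ge2$, without assuming an invertible update. Thm. 4.2 gives the exact number of extra coordinates that recovery tolerates.

**Approximate Fits.** The classical stability theorem for Cauchy's equation (Hyers, 1941) concerns functions on a whole vector space. Learned messages may instead trace a thin or nowhere differentiable curve. Thms. 4.1 and 4.5 hold uniformly over all such curves, and their constants do not involve the model's weights, depth or smoothness.

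## 5 Conclusion

Whether an accurate graph network must represent the true interactions is decided by its width and its number of neighbors. We found the optimal error bound for force laws and sharp recovery thresholds for one round.

Some limits remain. Our results say what accuracy implies, not whether training attains it. The constant in Thm. 4.5 is not optimized and can be very large. Thm. 4.7 requires an exact fit, analytic maps, equal depth and tree-like graphs, and we do not claim that its threshold is sharp.

# Appendices

## A Sums of Chords

We use the Borsuk–Ulam theorem: every continuous odd map from the sphere $S^N$ to $\mathbb R^N$ has a zero. The first lemma is the Hobby–Rice theorem for paths, with the proof of Pinkus (1976).

**Lemma A.1.** *For every continuous $\gamma:[0,1]\to\mathbb R^N$, there are $0=t_0\le\dots\le t_{N+1}=1$ and signs $s_0,\dots,s_N$ such that $\sum_is_i(\gamma(t_{i+1})-\gamma(t_i))=0$.*

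*Proof.* For $z=(z_0,\dots,z_N)\in S^N$, put $t_i=\sum_{j<i}z_j^2$ and consider

$$
z\longmapsto\sum_{i=0}^N\operatorname{sgn}(z_i)\big(\gamma(t_{i+1})-\gamma(t_i)\big).
$$

This map is odd. It is continuous because the $i$th increment tends to zero as $z_i\to0$. Hence it has a zero. ∎

**Proof of Theorem 3.2.** We prove the following claim by induction on $e\ge0$.

> If $v=\sum_iw_ic_i$ is a finite combination of chords with weights $w_i\in2^{-e}\mathbb Z_{\ge0}$ and total weight $w$, then $v$ is a sum of fewer than $w+N$ chords.

For $e=0$, the vector $v$ is a sum of $w$ chords.

Let $e\ge1$. The case $v=0$ is the empty sum, so assume $v\ne0$. By induction, $2v$ is a sum of $k<2w+N$ chords. Join the endpoints of each chord by a path in $Y$. Translate and concatenate these paths to obtain a path $\gamma$ from $0$ to $2v$.

Cut $\gamma$ at its $k-1$ junctions and at the $N$ points given by Lemma A.1. This produces at most $k+N$ pieces. Each piece carries a sign, and its increment is a chord of $Y$. The increments sum to $2v$, and their signed sum is zero. So the pieces of each sign sum to $v$. One of the two classes has at most $(k+N)/2<w+N$ pieces, which proves the claim.

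For $w=t$, an integer, the claim gives at most $t+N-1$ chords. We pad with zero chords to reach this number exactly. The dyadic combinations of total weight $t$ are dense in $t\operatorname{conv}(Y-Y)$, and the set of sums of $t+N-1$ chords is compact. The theorem follows. ∎

For the rest of Appxs. A–C, write

$$
\Phi=(\psi,\phi),\qquad Y=\Phi(\mathcal X),\qquad K=\operatorname{conv}(Y-Y),\qquad W=\operatorname{span}K.
$$

**Lemma A.2.** *There is $v\in\mathbb R^m$ with $(0,v)\in K$ and $\|v\|\ge2\delta$.*

*Proof.* Assume $\delta>0$, since otherwise $v=0$ works. The rows of $(A,b)$ can be optimized separately. So some coordinate $\phi_i$ has uniform distance $\delta$ from $\operatorname{span}\{1,\psi_1,\dots,\psi_M\}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ of total variation one that annihilates this span and satisfies $\int\phi_i\,d\nu=\delta$. Since $\nu(\mathcal X)=0$, both $2\nu^+$ and $2\nu^-$ are probability measures. Therefore

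$$
2\int\Phi\,d\nu\in\operatorname{conv}Y-\operatorname{conv}Y=K.
$$

This vector has the required form. ∎

## B Force Recovery Proofs

### B.1 Proof of Theorem 4.1

**The Bound.** Keep only a coordinate of $\phi$ whose probe error is $\delta$, so that $Y\subset\mathbb R^{M+1}$. Take $v$ from Lemma A.2. Apply Thm. 3.2 with $N=M+1$ and $t=n-M$, so that $t+N-1=n$. We obtain $x_j,x_j'\in\mathcal X$ with

$$
\sum_{j=1}^n\Phi(x_j)-\sum_{j=1}^n\Phi(x'_j)=(0,(n-M)v).
$$

The model gives the same output on the two neighborhoods, while the targets differ by at least $2(n-M)\delta$. Hence $\varepsilon\ge(n-M)\delta$.

**Optimality.** Let $\mathcal X=\bigcup_{i=0}^{M}[0,1]e_i\subset\mathbb R^{M+1}$ be a star with $M+1$ arms. For $\eta\in(0,1)$, put

$$
w=(1-\eta,\eta/M,\dots,\eta/M).
$$

Let $\phi(x)=\sum_ix_i$, and let $\psi:\mathbb R^{M+1}\to\mathbb R^M$ be linear with kernel $\mathbb Rw$.

Every affine function $g$ of $\psi$ satisfies $\sum_iw_ig(e_i)-g(0)=0$. The same expression equals $1$ for $\phi$. Thus $\delta\ge1/2$, and the constant probe $1/2$ shows that $\delta=1/2$.

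Now take two neighborhoods with the same pooled message and different targets. After ordering them, their vector sums differ by $sw$ with $s>0$, and their targets differ by $s$. The first sum has $i$th coordinate at least $sw_i>0$. So the first neighborhood has a point on each of the arms $1,\dots,M$, away from the origin. This leaves at most $n-M$ points on arm $0$, and therefore $s(1-\eta)\le n-M$.

Let $\sigma$ return the midpoint of the range of targets consistent with its input. Then $\varepsilon\le(n-M)\delta/(1-\eta)$. Letting $\eta\to0$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

**Sufficiency.** We combine a rank count, as in the theory of sufficient statistics (Koopman, 1936), with the Borsuk–Ulam theorem.

Let $M'\le M$ be the dimension of the projection of $W$ onto the $\psi$ coordinates. If $\dim W=M'$, this projection is injective on $W$, so $\phi$ is affine in $\psi$. Suppose instead that $\dim W\ge M'+1$. We show that the model is not exact.

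By Rademacher's theorem, $\Phi$ is differentiable almost everywhere on the open set. The spaces $T_x=\operatorname{im}D\Phi(x)$ span $W$. Indeed, if a linear functional annihilates all of them, its composition with $\Phi$ is locally Lipschitz with zero gradient almost everywhere, and so is constant.

Choose a point of differentiability $x_1$ at which $D\phi$ has rank $m$. Choose $x_2,\dots,x_n$ in turn so that each enlarges the sum of the spaces $T_{x_j}$, until that sum is $W$. Then

$$
\dim\sum_jT_{x_j}\ge\min(\dim W,\ m+n-1)\ge M'+1.
$$

Write $\mathbf x=(x_1,\dots,x_n)$ and $G(\mathbf x)=\sum_j\Phi(x_j)$. The derivative $DG(\mathbf x)$ is injective on some subspace $E$ of dimension $M'+1$. On a sufficiently small sphere in $E$, the continuous odd map

$$
h\longmapsto G(\mathbf x+h)-G(\mathbf x-h)=2DG(\mathbf x)h+o(\|h\|)
$$

therefore never vanishes. Its $\psi$ part takes values in a space of dimension $M'$, so that part vanishes at some $h$. The $\phi$ part is nonzero there, and the model is not exact.

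**Necessity.** If $n\le M-m+1$, take

$$
\psi=(\phi_2,\dots,\phi_m,\ e^{\phi_1},e^{2\phi_1},\dots,e^{n\phi_1}),
$$

padded with zeros to width $M$. By Newton's identities, $\prod_je^{\phi_1(x_j)}$ is a polynomial in the pooled message. Its logarithm is $\sum_j\phi_1(x_j)$, so an exact update exists.

The set $\phi(\mathcal X)$ contains an open set. On an open set, $a_1$ is not an affine combination of $a_2,\dots,a_m,e^{a_1},\dots,e^{na_1}$. Hence $\delta>0$. ∎

### B.3 Proof of Corollary 4.3

(i) The choice $\psi=\phi$ gives an exact model of width $m$. If $M\le m$, then $n\ge M-m+2$, so any exact model satisfies $\phi=A\psi+b$. Since $\phi(\mathcal X)$ has interior, $A$ has rank $m$. Thus $M=m$ and $A$ is invertible.

(ii) Fix $r_0$, and choose $m+1$ neighbor states whose forces at $r_0$ are affinely independent. For $r$ near $r_0$, the values of $\phi$ and $\psi$ at these states determine $B(r)$ and $c(r)$ continuously.

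By full rank, $\phi(r_0,\cdot)$ has a continuous right inverse $s$ on a closed ball $D$ with some center $a_0$ and radius $2\eta$. For $r$ near $r_0$, we have $\|\phi(r,s(a))-a\|\le\eta$ on $D$. If $\|a'-a_0\|\le\eta$, the map $a\mapsto a'+a-\phi(r,s(a))$ sends $D$ to itself. Brouwer's theorem gives a fixed point, so $a'\in\phi(r,\mathcal X)$.

By continuity of $B$ and $c$, the sets $\psi(r,\mathcal X)$ therefore contain a common ball for all $r$ near $r_0$. For $y$ in this ball, place all $n$ neighbors at a state with message $y$. Exactness gives

$$
\sigma(ny)=nB(r)^{-1}(y-c(r)).
$$

The left side does not depend on $r$. So $B$ and $c$ are locally constant, and hence constant. ∎

## C Nonlinear Update Proofs

Let $N=\dim W$. Fix $x_0\in\mathcal X$, put $y_0=\Phi(x_0)$, and define the compact set

$$
S=\Big\{\sum_{j=1}^n(\Phi(x_j)-y_0):x_j\in\mathcal X\Big\}\subset nK.
$$

The next lemma is essentially due to Banakh et al. (2019). We prove the form that we need.

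**Lemma C.1.** *If $n\ge N\ge1$, then $\operatorname{vol}_W(S)\ge2^{-N}\operatorname{vol}_W(K)$.*

*Proof.* Choose chords $c_1,\dots,c_N$ with the largest absolute determinant, and use them as a basis to identify $W$ with $\mathbb R^N$. By Cramer's rule, every chord lies in $[-1,1]^N$. Hence $\operatorname{vol}(K)\le2^N$.

Choose paths $\gamma_i:[0,1]\to Y$ with $\gamma_i(1)-\gamma_i(0)=c_i$. Extend them to $\mathbb R$ by $\gamma_i(\tau+1)=\gamma_i(\tau)+c_i$. The map $\Gamma(\tau)=\sum_i(\gamma_i(\tau_i)-y_0)$ differs from the identity by a bounded continuous map. By Brouwer's theorem, it is surjective.

The integer translates of $\Gamma([0,1]^N)$ thus cover $\mathbb R^N$, so this set has volume at least one. It is contained in $S$, as we see by placing the other $n-N$ neighbors at $x_0$. ∎

**Lemma C.2.** *Let $\lambda$ be the uniform distribution on a convex body $Q$ of dimension $N$, and let $\pi$ be a linear surjection onto $\mathbb R^m$. Every compact $E\subset Q$ satisfies $\operatorname{vol}(\pi E)\ge2^{-N}\lambda(E)\operatorname{vol}(\pi Q)$.*

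*Proof.* The image of $\lambda$ has a density $F(a)$ proportional to the volume of the fiber over $a$. For $a,a_0\in\pi Q$, convexity shows that the fiber over $(a+a_0)/2$ contains a half-size copy of the fiber over $a_0$. So $F\ge2^{m-N}F(a_0)$ on $(\pi Q+a_0)/2$.

Integrating over this set gives $1\ge2^{-N}F(a_0)\operatorname{vol}(\pi Q)$. The claim follows from $\lambda(E)\le\operatorname{vol}(\pi E)\sup F$. ∎

**Lemma C.3.** *Under Asm. 4.4, for every $\beta>0$ there is $\eta>0$ such that, whenever $0<\|w\|\le\eta$,*

$$
\operatorname{vol}\{a\in C:a+w\in C,\ \|\rho(a+w)-\rho(a)\|\le\eta\|w\|\}<\beta.
$$

*Proof.* Otherwise there are $\eta_k\to0$ and corresponding $w_k$ for which these sets have volume at least $\beta$. Pass to a subsequence with $w_k/\|w_k\|\to u$. Since $C$ has finite volume, the points that belong to infinitely many of the sets form a set of volume at least $\beta$. At each such point, $D\rho(a)u=0$. This contradicts Asm. 4.4(ii). ∎

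### C.1 Proof of Theorem 4.5

**The Bound.** We first choose constants that do not depend on the model. Let

$$
K_\phi=\operatorname{conv}(\phi(\mathcal X)-\phi(\mathcal X)),\qquad
J=2(2n+2)^n,\qquad
\beta=2^{-n}J^{-2}\operatorname{vol}((n+1)K_\phi).
$$

By Asm. 4.4(i), $\beta>0$. Take $\eta$ from Lemma C.3. Choose $\theta\in(0,1]$ such that $\theta\|w\|\le\eta$ for all $w\in K_\phi$.

Now consider a model with $M+m\le n$ and $\delta>0$. Then $N\le n$. Take $v$ from Lemma A.2, and let $\lambda$ be uniform on $Q=(n+1)K$. Lemma C.1 gives $\lambda(S)\ge2/J$.

The $J$ translates $S+(j\theta/J)(0,v)$, for $j=1,\dots,J$, all lie in $Q$. Their measures sum to at least $2$. By Bonferroni's inequality, two of them overlap in measure at least $J^{-2}$. Hence, for some $s\in[\theta/J,\theta]$,

$$
E=\{y\in S:y+s(0,v)\in S\}\quad\text{satisfies}\quad\lambda(E)\ge J^{-2}.
$$

Let $\pi$ be the projection onto the $\phi$ coordinates. Since $\pi Q=(n+1)K_\phi$, Lemma C.2 gives $\operatorname{vol}(\pi E)\ge\beta$.

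For each $a\in\pi E+n\phi(x_0)$, there are two neighborhoods with the same learned sum and with true sums $a$ and $a+sv$. Therefore $\|\rho(a+sv)-\rho(a)\|\le2\varepsilon$ on a set of volume at least $\beta$. Since $0<\|sv\|\le\eta$, Lemma C.3 forces

$$
2\varepsilon>\eta s\|v\|\ge2\eta\theta\delta/J.
$$

The bound holds with $\kappa=J/(\eta\theta)$.

**Sharpness.** Let $n=M+m-1$ and $\mathcal X=[1,1+\tau]$ for a small $\tau>0$. Take

$$
\phi(x)=(x,\dots,x^m),\qquad\psi(x)=(x^{-1},\dots,x^{-M}).
$$

Let $e_k$ denote the elementary symmetric polynomials, with $e_0=1$. Since $e_k(\mathbf x)=e_n(\mathbf x)\,e_{n-k}(1/\mathbf x)$, we have

$$
f(\mathbf x):=\frac{e_m(\mathbf x)}{e_{m-1}(\mathbf x)}=\frac{e_{M-1}(1/\mathbf x)}{e_M(1/\mathbf x)}.
$$

Newton's identities express $e_k$ as a polynomial $P_k$ in the first $k$ power sums. Thus $\rho=P_m/P_{m-1}$ and $\sigma=P_{M-1}/P_M$ compute the same function. For small $\tau$, both denominators are positive near the convex hulls of the attainable sums. Also $\delta>0$, since $x$ is not an affine combination of negative powers.

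Asm. 4.4(i) is clear, so it remains to check (ii). The polynomials $P_1,\dots,P_m$ are algebraically independent and satisfy

$$
\partial_iP_k=(-1)^{i-1}P_{k-i}/i\quad(i\le k),\qquad \partial_iP_k=0\quad(i>k).
$$

If $\partial_u\rho$ vanishes on a set of positive measure, then $P_{m-1}\partial_uP_m=P_m\partial_uP_{m-1}$ identically. Both directional derivatives are linear combinations of $P_0,\dots,P_{m-1}$. Comparing the terms free of $P_m$ gives $\partial_uP_m=0$, and hence $u=0$. ∎

## D Proofs for Several Rounds

We use a finite witness lemma of the kind developed by Sontag (2002) and Amir et al. (2023).

**Lemma D.1.** *Let $g(\xi,\omega,z)$ be real-analytic, where $\xi$ and $z$ range over Euclidean spaces and $\omega$ over an analytic manifold of dimension $q$. Let $p>q$. For almost every $(\xi,z_1,\dots,z_p)$, every $\omega$ with $g(\xi,\omega,z_j)=0$ for all $j$ satisfies $g(\xi,\omega,\cdot)\equiv0$.*

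*Proof.* Suppose that $g(\xi,\omega,\cdot)$ vanishes at each $z_j$ but not identically. Its order of vanishing at $z_j$ is finite. So there is a multi-index $\alpha_j$ with $\partial_z^{\alpha_j}g=0$ and $\nabla_z\partial_z^{\alpha_j}g\ne0$ at $(\xi,\omega,z_j)$.

For fixed $\alpha_1,\dots,\alpha_p$, these conditions define a submanifold of codimension $p$ in the variables $(\xi,\omega,z_1,\dots,z_p)$. Indeed, the $j$th equation has nonzero gradient in $z_j$ and involves no other $z_i$. Since $p>q$, the projection of this submanifold to $(\xi,z_1,\dots,z_p)$ has measure zero. There are countably many choices of multi-indices. ∎

### D.1 Proof of Theorem 4.7

Each part of Asm. 4.6 is witnessed by a nonzero determinant. For (i), it is formed from message differences at fixed values of the outer features. For (ii), it is formed from gradients at fixed values of the free variable. These determinants are analytic in the input, so both parts hold at almost every input.

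**Step 1: Isolating the Receiver.** Fix $v$ and $\ell$, and a node $o$ at distance $L-\ell$ from $v$. Removing $v$ splits the tree into $n$ branches. Select $n-1$ branches that do not contain $o$. Let $z_j$ list the features of the $j$th selected branch within distance $\ell$ of $v$. Let $\xi$ list all other features within distance $L$ of $o$.

Put $N_k=\sum_{i\le k}(m_i+M_i)$. Let $\theta\in\mathbb R^{N_{\ell-1}}$ list the sums of the messages from the selected branches to $v$, for both networks and all rounds before $\ell$.

The states of $v$ before round $\ell$ are analytic functions of $(\xi,\theta)$. They are defined for every $\theta$, by running the networks outside the selected branches and inserting $\theta$. With the states of $v$ held at these values, let

$$
\Phi_{\xi,\theta}(z)\in\mathbb R^{N_\ell}
$$

list the messages that a branch with features $z$ sends to $v$ in rounds $1,\dots,\ell$ of both networks. This map is jointly analytic. Let $W$ be the span of its differences in $z$.

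**Step 2: Generic Inputs Are Regular.** Apply Lemma D.1 with $\omega=(\theta,y)\in\mathbb R^{N_{\ell-1}}\times S^{N_\ell-1}$ and

$$
g(\xi,\omega,z)=\big|y^\top D\Phi_{\xi,\theta}(z)\big|_2^2.
$$

This is allowed because $n-1>N_{\ell-1}+N_\ell-1$. For almost every input and *every* $\theta$, a vector orthogonal to all the images of $D\Phi_{\xi,\theta}(z_j)$ is then orthogonal to $W$. So these images span $W$.

Fix such an input at which Asm. 4.6 also holds. Fix its actual $\theta$, and abbreviate $\Phi=\Phi_{\xi,\theta}$. By the submersion theorem, nearby choices of the $z_j$ change $\sum_j\Phi(z_j)$ by any sufficiently small vector in $W$.

**Step 3: Varying Only Round $\ell$.** Let $W_0\subset W$ consist of the vectors that vanish in all rounds before $\ell$. Write its elements as $(w,\hat w)\in\mathbb R^{m_\ell}\times\mathbb R^{M_\ell}$.

Suppose that new features change $\sum_j\Phi(z_j)$ by $(w,\hat w)\in W_0$. By induction over the rounds, the actual runs on the new features have the same $\theta$, and their sums in round $\ell$ change by $(w,\hat w)$.

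With $\xi$ and $\theta$ fixed, the two outputs at $o$ are analytic functions $R$ and $\hat R$ of the respective sums in round $\ell$. This is because later states of $v$ cannot reach $o$ by round $L$. If $a$ and $\hat a$ are the current sums, exactness gives

$$
R(a+w)=\hat R(\hat a+\hat w)\qquad\text{for all small }(w,\hat w)\in W_0. \tag{D.1}
$$

Features at distance exactly $\ell$ from $v$ affect no message to $v$ before round $\ell$, in either network. By Asm. 4.6(i), the projection $(w,\hat w)\mapsto w$ therefore maps $W_0$ onto $\mathbb R^{m_\ell}$.

Suppose that $(w^*,0)\in W_0$. Then (D.1) gives $R(a+w+sw^*)=R(a+w)$ for all small $w\in\mathbb R^{m_\ell}$ and all small $s$. By analyticity, $R$ is constant along $w^*$ everywhere. Asm. 4.6(ii) forces $w^*=0$.

**Step 4: Conclusion.** We have shown that a vector in $W$ is zero if all its coordinates vanish outside the true message of round $\ell$. On $W$, that message is therefore a linear function of the other coordinates. So, as functions of $z$, the message $\mu^\ell$ is affine in $\mu^1,\dots,\mu^{\ell-1},\hat\mu^1,\dots,\hat\mu^\ell$.

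The map $\Phi$ is determined by the states of $v$ before round $\ell$, so the coefficients can be chosen to depend only on those states. The identity holds for every $z$, and hence for all $n$ neighbors of $v$. Substituting the identities for the earlier rounds yields (4.1).

Finally, vary only the features at distance $\ell$ from $v$. The resulting changes in $\mu^\ell$ span $\mathbb R^{m_\ell}$, and they equal $A_v^{\ell,\ell}$ times the changes in $\hat\mu^\ell$. Thus $A_v^{\ell,\ell}$ has rank $m_\ell$. If all widths agree, (4.1) is block triangular with invertible diagonal blocks, so it is invertible. ∎
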